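# SHARP CONVERGENCE AND COMPLEXITY RESULTS FOR A THREE-TERM RMIL CONJUGATE GRADIENT METHOD UNDER THE WOLFE LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-term conjugate gradient (CG) method NTTRMIL of Salihu, Kumam, Salihu and Seangwattana comes with the guarantee $\liminf\|g_k\|=0$, under a bounded level set, a Lipschitz gradient and the strong Wolfe conditions. We prove this conclusion for every continuously differentiable function that is bounded below, under the standard Wolfe conditions. If the gradient is $L$-Lipschitz and $f(x_0)-\inf f\le\Delta$, then $O((L+t)\Delta\epsilon^{-2})$ iterations suffice to reach $\|g_k\|\le\epsilon$, where $t$ is the Dai–Liao parameter. For small $\epsilon$, this bound is attained up to a constant by strong Wolfe runs in two variables. Furthermore, the lower limit cannot be replaced by a limit, even for $C^\infty$ functions with bounded level sets. Finally, for Lipschitz gradients, $t>0$ and strong Wolfe steps, we show that $1/2$ is the largest Łojasiewicz exponent that guarantees convergence of the iterates.

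**Mathematics Subject Classification.** 65K05, 90C26, 90C30, 90C60.

**Keywords.** Three-term conjugate gradient method, RMIL method, global convergence, iteration complexity, Łojasiewicz inequality.

## 1. Introduction

This paper concerns the unconstrained problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $f$ has a continuous gradient $g=\nabla f$. A conjugate gradient (CG) method for (1.1) starts at a point $x_0$ and sets

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,2,\dots, \tag{1.2}$$

with a step size $\alpha_k>0$ obtained from a line search. Write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and let $\|\cdot\|$ be the Euclidean norm. Three-term CG methods take $d_0=-g_0$ and

$$d_k=-g_k+\beta_kd_{k-1}-\theta_ky_{k-1},\qquad k\ge1. \tag{1.3}$$

Two choices of $\beta_k$ are relevant here, the Polak–Ribière–Polyak (PRP) parameter and its variant due to Rivaie *et al.* [17]:

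$$\beta_k^{\rm PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm RMIL}=\frac{g_k^Ty_{k-1}}{\|d_{k-1}\|^2}. \tag{1.4}$$

Powell [16] showed that the PRP method can fail on nonconvex functions. Gilbert and Nocedal [8] obtained convergence by truncating its parameter at zero, and Zhang *et al.* [21] introduced a three-term version with guaranteed descent. The RMIL method has a similar history. Dai [6] corrected its original analysis, and three-term versions were given by Liu *et al.* [11] and Sulaiman *et al.* [19].

Recently, Salihu *et al.* [18] combined two RMIL directions with a weight derived from the conjugacy condition of Dai and Liao [5]. A related PRP scheme is due to Dong *et al.* [7]. The method of [18] is called NTTRMIL, and Theorem 3.5 of that paper states that it satisfies

$$\liminf_{k\to\infty}\|g_k\|=0 \tag{1.5}$$

if the initial level set is bounded, the gradient is Lipschitz near that set, and the steps satisfy the strong Wolfe conditions. No rate is given.

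Rates are available for other CG methods. For Lipschitz gradients, Chan-Renous-Legoubin and Royer [4], Neumaier *et al.* [15], Kimiaei and Babaie-Kafaki [9] and Mohammad *et al.* [14] obtain $O(\epsilon^{-2})$ bounds for reaching $\|g_k\|\le\epsilon$. This is the order of the dimension-free oracle lower bound of Carmon *et al.* [2]. These CG bounds rest on restarts or safeguards that keep the angle between $d_k$ and $-g_k$ away from $\pi/2$. Convergence without a Lipschitz gradient is also known for some modified methods, such as the CG method of Li *et al.* [10] and the globalized L-BFGS method of Mannel [13].

NTTRMIL satisfies no such angle condition, as the examples below show. We prove instead that the number of iterations with a badly scaled direction is controlled by the decrease of $f$. This yields the following results, with the search direction of [18] left unchanged.

- Property (1.5) holds under the standard Wolfe conditions for every $C^1$ function that is bounded below (Theorem 3.4).
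- For an $L$-Lipschitz gradient, initial gap at most $\Delta$, $n\ge 2$ and small $\epsilon$, the worst-case number of iterations has exact order $(L+t)\Delta\epsilon^{-2}$, where $t$ is the Dai–Liao parameter. An upper bound is also given for Hölder gradients (Theorems 3.4 and 4.2).
- Under the hypotheses of [18], the method can have a nonstationary cluster point. A Łojasiewicz inequality with exponent below $1$ rules this out (Theorems 4.3 and 5.2).
- For a Lipschitz gradient, $t>0$ and strong Wolfe steps, the iterates converge R-linearly when the Łojasiewicz exponent is $1/2$. They can fail to converge for each exponent in $(1/2,1)$ (Theorems 5.2 and 5.3).

Our bounds count iterations, not function evaluations inside the line search. Worst cases are taken over all step sizes that the line search conditions admit.

Section 2 recalls the method, and Section 3 proves the main theorem. Section 4 contains the worst-case examples. Section 5 applies the analysis to Łojasiewicz functions, and Section 6 concludes.

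## 2. Descent property of the NTTRMIL method and algorithm

For $k\ge1$, put

$$\beta_k=\beta_k^{\rm RMIL},\qquad \theta_k=\frac{g_k^Td_{k-1}}{\|d_{k-1}\|^2},\qquad P_k=I-\frac{g_kg_k^T}{\|g_k\|^2}.$$

The two directions combined in [18] are

$$d_k^{\rm RMIL1}=-g_k+\beta_kd_{k-1}-\theta_ky_{k-1},\qquad d_k^{\rm RMIL2}=-g_k+\beta_kP_kd_{k-1}, \tag{2.1}$$

the first of which is taken from [11]. Given $t\ge0$ and $\varphi\in(0,1)$, the NTTRMIL direction is

$$d_k=\begin{cases}-g_k,&\text{if }k=0\text{ or }g_k^Ty_{k-1}\le0,\\ d_k^{\rm RMIL1}+\eta_k\theta_kP_ky_{k-1},&\text{otherwise,}\end{cases} \tag{2.2}$$

where

$$\eta_k=\begin{cases}\dfrac{\|y_{k-1}\|^2-g_k^Ty_{k-1}-t\,s_{k-1}^Td_{k-1}}{\|P_ky_{k-1}\|^2},&\text{if }k\in K,\\ 0,&\text{otherwise,}\end{cases} \tag{2.3}$$

and

$$K=\{k\ge1:\ 0<g_k^Ty_{k-1}\le(1-\varphi)\|g_k\|\|y_{k-1}\|\}. \tag{2.4}$$

Both $\beta_kd_{k-1}-\theta_ky_{k-1}$ and $P_ky_{k-1}$ are orthogonal to $g_k$. Hence, as noted in [18],

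$$g_k^Td_k=-\|g_k\|^2,\qquad \|d_k\|\ge\|g_k\|. \tag{2.5}$$

**Algorithm 1: NTTRMIL method with standard Wolfe steps.**

**Step 1:** Choose $x_0\in\mathbb R^n$, $t\ge0$, $\varphi\in(0,1)$ and $0<\delta<\sigma<1$. Set $k=0$.

**Step 2:** Stop if $g_k=0$. Otherwise, obtain $d_k$ from (2.2)–(2.4).

**Step 3:** Find any $\alpha_k>0$ such that

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{2.6}$$

$$g(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k. \tag{2.7}$$

**Step 4:** Define $x_{k+1}$ by (1.2), increase $k$ by one and return to Step 2.

**Remark 2.1.** The algorithm in [18] has $t>0$ and replaces (2.7) by the strong Wolfe condition

$$|g_{k+1}^Td_k|\le\sigma\|g_k\|^2. \tag{2.8}$$

Each of its runs is therefore a run of Algorithm 1. It is standard that steps satisfying (2.6) and (2.8) exist when $f$ is $C^1$ and bounded below.

## 3. Convergence analysis

Only the first part of the following assumption is needed for global convergence. The second part is used for rates.

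**Assumption 3.1.**

1. The function $f$ is continuously differentiable on $\mathbb R^n$, and $f(x_0)-\inf f\le\Delta<\infty$.
2. There are $L>0$ and $\nu\in(0,1]$ such that $\|g(x)-g(x')\|\le L\|x-x'\|^\nu$ for all $x,x'$ in $\Gamma=\{x:f(x)\le f(x_0)\}$.

Write $f_k=f(x_k)$ and $\Delta_k=f_k-f_{k+1}$. By (2.5)–(2.7),

$$\Delta_k\ge\delta\alpha_k\|g_k\|^2,\qquad y_k^Td_k\ge(1-\sigma)\|g_k\|^2>0. \tag{3.1}$$

We measure directions and steps against the smallest gradient found so far. Define

$$\gamma_k=\min_{0\le j\le k}\|g_j\|,\qquad \rho_k=\frac{\gamma_k\|d_k\|}{\|g_k\|^2},\qquad h_k=\frac{\alpha_k\|g_k\|^2}{\gamma_k^2}.$$

Then $\rho_0=1$, and the definitions together with (3.1) give

$$h_k\le\frac{\Delta_k}{\delta\gamma_k^2},\qquad \|s_k\|=\gamma_kh_k\rho_k,\qquad \|y_k\|\ge\frac{(1-\sigma)\gamma_k}{\rho_k}. \tag{3.2}$$

We use the constants

$$\kappa=\sqrt{\varphi(2-\varphi)},\qquad A=3+\frac1\kappa,\qquad \tau=\frac{2t}{\kappa(1-\sigma)}.$$

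The analysis in [18] passes through a bound on $\eta_k$ that involves the reciprocal of a step size. We avoid bounding $\eta_k$ by separating the part of $d_k$ that contains $t$. For $k\ge1$, write $d_k=T_k+z_k$, where

$$z_k=-t\,\frac{g_k^Ts_{k-1}}{\|P_ky_{k-1}\|^2}P_ky_{k-1}\ \ \text{if }k\in K,\qquad z_k=0\ \ \text{otherwise}, \tag{3.3}$$

and put $w_k=|g_k^Ts_{k-1}|/\|y_{k-1}\|$.

**Theorem 3.2.** *For $k\ge1$, the directions of Algorithm 1 satisfy*

$$\|T_k\|\le(A-1)\|g_k\|+\frac{\|g_k\|^2}{\|g_{k-1}\|}\le A\frac{\|g_k\|^2}{\gamma_k}, \tag{3.4}$$

$$\|z_k\|\le\frac t\kappa w_k,\qquad w_k\le\frac{\|s_{k-1}\|}{1-\sigma}, \tag{3.5}$$

$$\rho_k\le A+\tau h_{k-1}\rho_{k-1}. \tag{3.6}$$

*The bound (3.4) does not depend on the line search.*

*Proof.* Abbreviate $d=d_{k-1}$, $s=s_{k-1}$ and $y=y_{k-1}$. Let $y'$ be the component of $y$ orthogonal to $d$. The vector $(g_k^Ty)d-(g_k^Td)y$ is unchanged when $y$ is replaced by $y'$. By Bessel's inequality, its squared norm is

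$$(g_k^Ty')^2\|d\|^2+(g_k^Td)^2\|y'\|^2\le\|g_k\|^2\|d\|^2\|y\|^2.$$

Since $\|d\|\ge\|g_{k-1}\|$, it follows that

$$\|\beta_kd-\theta_ky\|\le\frac{\|g_k\|\|y\|}{\|d\|}\le\|g_k\|+\frac{\|g_k\|^2}{\|g_{k-1}\|}. \tag{3.7}$$

This proves (3.4) for $k\notin K$.

For $k\in K$, (2.4) gives $\|P_ky\|\ge\kappa\|y\|$, which proves the first bound in (3.5). Moreover, $\|y\|^2-g_k^Ty=-g_{k-1}^Ty$ and $\theta_ks^Td=g_k^Ts$, so

$$\eta_k\theta_kP_ky=-\theta_k\frac{g_{k-1}^Ty}{\|P_ky\|^2}P_ky+z_k.$$

The first term on the right has norm at most $|\theta_k|\|g_{k-1}\|/\kappa\le\|g_k\|/\kappa$. Together with (3.7), this proves (3.4) for $k\in K$.

If $g_k^Td\ge0$, then $|g_k^Td|\le y^Td$. Otherwise, (2.7) and (3.1) give $|g_k^Td|\le\sigma\|g_{k-1}\|^2\le y^Td/(1-\sigma)$. In both cases $|g_k^Ts|\le\|y\|\|s\|/(1-\sigma)$, which is the second bound in (3.5). Consequently,

$$w_k\|g_{k-1}\|\le w_k\|g_k\|+w_k\|y\|\le\frac{2\|g_k\|\|s\|}{1-\sigma}.$$

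Using this estimate with (3.2), (3.4) and (3.5), we obtain

$$\rho_k\le A+\frac{tw_k}{\kappa\|g_k\|}\le A+\tau\frac{\|s\|}{\|g_{k-1}\|}\le A+\tau h_{k-1}\rho_{k-1}.\qquad\square$$

The recursion (3.6) allows $\rho_k$ to be very large. The next result limits how often this happens.

**Theorem 3.3.** *Suppose that Algorithm 1 performs at least $N\ge1$ iterations, and let $B_N=\{k<N:\rho_k>2A\}$. Then*

$$|B_N|\le2\tau\sum_{k<N}h_k. \tag{3.8}$$

*Proof.* Put $U_k=\max\{\rho_k,2A\}$, so that $U_0=2A$ and $0\notin B_N$. If $k\in B_N$, then (3.6) gives

$$U_k=\rho_k<2(\rho_k-A)\le2\tau h_{k-1}U_{k-1}.$$

Hence

$$\log U_k-\log U_{k-1}\le\log(2\tau h_{k-1})\le2\tau h_{k-1}-1.$$

If $1\le k<N$ and $k\notin B_N$, then $U_k=2A\le U_{k-1}$. Summation gives

$$0\le\log U_{N-1}-\log U_0\le2\tau\sum_{k<N}h_k-|B_N|.\qquad\square$$

We can now prove the main theorem.

**Theorem 3.4.** *Suppose that part 1 of Assumption 3.1 holds, and let $\{x_k\}$ be generated by Algorithm 1.*

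(i) *Either the algorithm stops at a stationary point, or $\liminf_{k\to\infty}\|g_k\|=0$.*

(ii) *If part 2 also holds and $\|g_k\|>\epsilon>0$ for all $k<N$, then*

$$N\le\frac{2A\Delta}{\delta\epsilon}\left(\frac{2AL}{(1-\sigma)\epsilon}\right)^{1/\nu}+\frac{2\tau\Delta}{\delta\epsilon^2}. \tag{3.9}$$

(iii) *If part 2 holds with $\nu=1$, then after any number $N$ of iterations,*

$$N\le\Lambda\sum_{k<N}\frac{\Delta_k}{\gamma_k^2}\quad\text{and}\quad\sum_{k<N}\gamma_k^2\le\Lambda\Delta,\qquad\text{where }\ \Lambda=\frac{4(A^2L+t/\kappa)}{\delta(1-\sigma)}. \tag{3.10}$$

*In particular, $\|g_k\|\le\epsilon$ for some $k\le\Lambda\Delta\epsilon^{-2}$, and every infinite run has $\gamma_k=o(k^{-1/2})$.*

*Proof.* (i) Suppose that the run is infinite and $\gamma_k\ge\gamma>0$ for all $k$. By (3.2), $H=\sum_kh_k\le\Delta/(\delta\gamma^2)$. Induction in (3.6) gives

$$\rho_k\le A\prod_{j<k}(1+\tau h_j)\le A\exp(\tau H)=:\bar\rho.$$

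Thus $\sum_k\|s_k\|\le\gamma_0\bar\rho H<\infty$, and $\{x_k\}$ converges. Continuity of $g$ then gives $y_k\to0$. This contradicts the bound $\|y_k\|\ge(1-\sigma)\gamma/\bar\rho$ from (3.2).

(ii) Let $k<N$ and $k\notin B_N$. All iterates lie in $\Gamma$, so (3.2) yields

$$h_k\ge\frac{\|s_k\|}{2A\gamma_k}\ge\frac1{2A\gamma_k}\left(\frac{(1-\sigma)\gamma_k}{2AL}\right)^{1/\nu}. \tag{3.11}$$

Therefore

$$\Delta_k\ge\delta\gamma_k^2h_k\ge\frac{\delta\epsilon}{2A}\left(\frac{(1-\sigma)\epsilon}{2AL}\right)^{1/\nu}.$$

Since $\sum_k\Delta_k\le\Delta$, the first term in (3.9) bounds the number of these indices. By (3.2) and (3.8), the second term bounds $|B_N|$.

(iii) For $\nu=1$, (3.11) reads $h_k\ge(1-\sigma)/(4A^2L)$. Together with (3.8), this gives

$$N\le\left(\frac{4A^2L}{1-\sigma}+2\tau\right)\sum_{k<N}h_k\le\Lambda\sum_{k<N}\frac{\Delta_k}{\gamma_k^2}.$$

Thus all partial sums of the sequence $\Lambda\Delta_k/\gamma_k^2-1$ are nonnegative. The weights $\gamma_k^2$ are nonnegative and nonincreasing, so summation by parts gives $\sum_{k<N}(\Lambda\Delta_k-\gamma_k^2)\ge0$. This proves (3.10). The final assertions follow from (3.10) and the monotonicity of $\gamma_k$. $\square$

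**Remark 3.5.** The order $\epsilon^{-1-1/\nu}$ in (3.9) is the one known for the gradient method [20]. Theorem 3.4 also holds, with $t=0$ in its constants, for either direction in (2.1) used without restarts. Indeed, both satisfy (2.5), and the bound (3.7) also holds for $\|\beta_kP_kd_{k-1}\|$. Hence $\rho_k\le A$ for both directions.

## 4. Worst-case results

In this section, we show that the complexity bound and the lower limit in Theorem 3.4 cannot be improved. As in the examples of Powell [16] and Cartis *et al.* [3], we prescribe the iterates and gradients first and then fit a function to them. The parameters $0<\delta<\sigma<1$ and $\varphi\in(0,1)$ are arbitrary and fixed.

A *trajectory* is a sequence of points $x_k$, vectors $g_k\ne0$ and numbers $\alpha_k>0$ satisfying (1.2), (2.2) and (2.8). It is a strong Wolfe run of Algorithm 1 on any function $f$ such that

$$\nabla f(x_k)=g_k,\qquad f(x_k)-f(x_{k+1})\ge\delta\alpha_k\|g_k\|^2. \tag{4.1}$$

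We identify $\mathbb R^2$ with $\mathbb C$, keeping $x^Tx'$ for the real inner product. We also fix a nonincreasing $C^\infty$ function $\chi$ on $[0,\infty)$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$.

The first result shows that the term $z_k$ can make $\|d_k\|$ grow geometrically while $\|g_k\|$ stays constant. Put $n_k=-g_k/\|g_k\|$ and $r_k=\|d_k\|/\|g_k\|$.

**Theorem 4.1.** *There are constants $R\ge10$ and $c_0\in(0,1/2]$, depending only on $\sigma$ and $\varphi$, with the following property. Let $t>0$ and $g_0\in\mathbb R^2\setminus\{0\}$. For any step sizes $\alpha_k\ge2R/(\sigma t)$, each of which may be chosen after $d_k$ is known, there is a trajectory with $\sigma\|g_0\|\le\|g_k\|\le\|g_0\|$ and*

$$r_{k+1}\ge\tfrac12\sigma t\alpha_kr_k\ge Rr_k. \tag{4.2}$$

*Moreover, for $m\ge1$ and $0\le k\le m$,*

$$\tfrac\sigma2\|g_k\|\le n_m^Td_k\le2\|g_k\|,\qquad (in_m)^Td_k\ge c_0\|d_k\|. \tag{4.3}$$

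*Proof.* Choose $b\in(\sqrt\sigma,1)$ so that $b^2-\sigma\le(1-\varphi)b(1-\sigma)$. Define $\psi_0\in(0,\pi/2)$ by $b\cos\psi_0=\sigma$, and put

$$c_0=\tfrac12\sin\psi_0,\qquad R=\max\left\{10,\ A,\ \frac1{1-\varphi},\ \frac8\sigma,\ \frac8{\sin\psi_0}\right\}.$$

We take $\|g_k\|=b\|g_0\|$ for $k\ge1$, and $n_{k+1}=e^{-i\psi_k}n_k$, with the angles $\psi_k$ defined inductively.

Assume that $d_k=\|d_k\|e^{i\vartheta_k}n_k$ with $\vartheta_k\in[0,\pi/2)$, and that $r_k\ge R$ if $k\ge1$. This holds for $k=0$. By (2.5), $\cos\vartheta_k=1/r_k$. For $k\ge1$, define $\psi_k\in(0,\pi/2-\vartheta_k)$ by $\cos(\vartheta_k+\psi_k)=\sigma\cos\vartheta_k$. For $k=0$ as well as for $k\ge1$, we then have

$$g_{k+1}^Td_k=-\sigma\|g_k\|^2,\qquad 0<\sin\psi_k\le1/r_k. \tag{4.4}$$

In particular, (2.8) holds.

We claim that $k+1\in K$. For $k=0$, this follows from $g_1^Ty_0=(b^2-\sigma)\|g_0\|^2$, the bound $\|y_0\|\ge(1-\sigma)\|g_0\|$ and the choice of $b$. For $k\ge1$, the cosine of the angle between $g_{k+1}$ and $y_k$ is $\sin(\psi_k/2)$, which lies in $(0,1/R]$.

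Since $P_{k+1}y_k=\|g_k\|(\sin\psi_k)\,in_{k+1}$, formula (3.3) gives

$$z_{k+1}=\frac{\sigma t\alpha_k\|g_k\|}{\sin\psi_k}\,in_{k+1}.$$

The gradient norms are nonincreasing, so $\|T_{k+1}\|\le A\|g_{k+1}\|$ by (3.4). Hence

$$\frac{(in_{k+1})^Td_{k+1}}{\|g_{k+1}\|}\ge\sigma t\alpha_kr_k-A\ge\tfrac12\sigma t\alpha_kr_k.$$

This proves (4.2) and completes the induction.

By (4.4), $\|n_{k+1}-n_k\|\le2/r_k$. Therefore (4.2) gives $\|n_m-n_k\|\le4/r_k$ for $m\ge k$. For $k<m$, the number $n_{k+1}^Td_k$ lies between $\sigma\|g_k\|$ and $\|g_k\|$, while

$$|(n_m-n_{k+1})^Td_k|\le\frac{4r_k\|g_k\|}{r_{k+1}}\le\frac\sigma2\|g_k\|.$$

Since also $n_m^Td_m=\|g_m\|$, the first part of (4.3) follows. For $1\le k\le m$,

$$\frac{(in_m)^Td_k}{\|d_k\|}\ge\sin\vartheta_k-\frac4{r_k}\ge1-\frac5R\ge c_0.$$

For $k=0$, comparison of $n_m$ with $n_1$ gives the lower bound $\sin\psi_0-4/R\ge c_0$. $\square$

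**Theorem 4.2.** *There is $c>0$, depending only on $\sigma$ and $\varphi$, with the following property. Let $t\ge0$, $L,\Delta,\epsilon>0$ and $\epsilon^2\le cL\Delta$. Then there are a function $f\in C^\infty(\mathbb R^2)$, with bounded level sets and $L$-Lipschitz gradient, and a strong Wolfe run of Algorithm 1 on $f$, such that $f(x_0)-\inf f\le\Delta$ and*

$$\|g_k\|>\epsilon\qquad\text{for all }k\le c\,(L+t)\Delta\epsilon^{-2}.$$

*Proof.* Let $N\ge1$ and $\ell>0$. The letter $C$ denotes constants that depend only on $\sigma$ and $\varphi$.

I. *The trajectory.* We construct a trajectory with $2\epsilon\le\|g_k\|\le C\epsilon$, and a unit vector $\xi$, such that

$$\|s_k\|\ge\ell\ \text{ and }\ \xi^Ts_k\ge c_0\|s_k\|\ \text{ for }k<N. \tag{4.5}$$

If $t>L$, apply Theorem 4.1 with $\|g_0\|=2\epsilon/\sigma$ and $\alpha_k=\max\{2R/(\sigma t),\,\ell/\|d_k\|\}$. Then (4.5) holds with $\xi=in_N$. Since $\|d_k\|\ge2^k\epsilon$,

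$$\sum_{k<N}\alpha_k\le C\left(\frac Nt+\frac\ell\epsilon\right). \tag{4.6}$$

If $t\le L$, take $\alpha_k=\ell/\epsilon$ and use the following data of period four.

| $k \bmod 4$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $-g_k/(2\epsilon)$ | $1$ | $\sqrt3\,i$ | $e^{2\pi i/3}$ | $\sqrt3\,e^{\pi i/6}$ |
| $d_k/(2\epsilon)$ | $1$ | $2\sqrt3\,e^{\pi i/6}$ | $e^{2\pi i/3}$ | $2\sqrt3\,i$ |

Here $g_{k+1}^Td_k=0$ for every $k$. For odd $k$, we have $\theta_k=0$, $\beta_k=3$ and $d_k=-g_k+3d_{k-1}$. For even $k\ge2$, we have $g_k^Ty_{k-1}=-2\epsilon^2<0$ and $d_k=-g_k$. Thus the data form a trajectory, and (4.5) holds with $\xi=e^{\pi i/3}$.

II. *The function.* Put $f_0=0$ and $f_{k+1}=f_k-\alpha_k\|g_k\|^2$, so that $0<f_k-f_{k+1}\le C\epsilon\|s_k\|$. By (4.5), the numbers $u_k=\xi^Tx_k$ satisfy $u_{k+1}-u_k\ge c_0\|s_k\|\ge c_0\ell$ for $k<N$. Define

$$S(u)=f_{k+1}+(f_k-f_{k+1})\,\chi\!\left(\frac{u-u_k}{u_{k+1}-u_k}\right),\qquad u_k\le u\le u_{k+1},\quad k<N,$$

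and extend $S$ by constants outside $[u_0,u_N]$. Then $S$ is $C^\infty$, $S(u_k)=f_k$, $S'(u_k)=0$ and $|S''|\le C\epsilon/\ell$. With $B>2\max_{k\le N}\|x_k\|$, set

$$f(x)=S(\xi^Tx)+\sum_{k=0}^N\chi\!\left(\frac{3\|x-x_k\|}{c_0\ell}\right)g_k^T(x-x_k)+\frac\epsilon\ell\left(1-\chi\!\left(\frac{\|x\|}B\right)\right)\|x\|^2.$$

The terms of the sum have disjoint supports. Thus $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for $k\le N$, which gives (4.1). The last term makes the level sets bounded. By scaling, $\|\nabla^2f\|\le C_1\epsilon/\ell$, where $C_1$ depends only on $\sigma$ and $\varphi$. Also, $\inf f\ge f_N-C\epsilon\ell$.

Take $\ell=C_1\epsilon/L$. Then the gradient is $L$-Lipschitz, and in both cases of step I,

$$f(x_0)-\inf f\le C\epsilon^2\sum_{k<N}\alpha_k+C\epsilon\ell\le C_2\epsilon^2\left(\frac N{L+t}+\frac1L\right),$$

where $C_2$ depends only on $\sigma$ and $\varphi$. Choose $c=1/(2C_2)$ and $N=\lfloor c(L+t)\Delta\epsilon^{-2}\rfloor$. The hypothesis on $\epsilon$ ensures that $N\ge1$ and that the right-hand side is at most $\Delta$. $\square$

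The example extends to $n>2$ by adding $L/2$ times the sum of squares of the remaining variables and starting them at zero.

The next example satisfies all the hypotheses of [18].

**Theorem 4.3.** *For every $t\ge0$, there are a function $f\in C^\infty(\mathbb R^2)$, with bounded level sets and Lipschitz gradient, and a strong Wolfe run of Algorithm 1 on $f$ that has a nonstationary cluster point. Along this run, $f_k-\lim_jf_j\le C\|g_k\|$ for some constant $C$.*

*Proof.* Let $a\in(0,\sigma]$ be small, and put $a_j=a^{(j+1)^2}$, $X_j=1+2^{-j}$ and $\varsigma_j=(-1)^j$. In coordinates $x=(u,v)$, define

$$x_{2j}=(-\varsigma_jX_j,\ v_{2j}),\qquad g_{2j}=(-\varsigma_ja_j,\ a_j^2),\qquad \alpha_{2j}=\frac{X_j+a_j}{a_j},$$

$$x_{2j+1}=(\varsigma_ja_j,\ v_{2j+1}),\qquad g_{2j+1}=(\varsigma_ja_j,\ 1),\qquad \alpha_{2j+1}=\frac{a_j(X_{j+1}-a_j)}{1-a_j^2}.$$

The heights $v_k$ are determined by $v_k\to0$ and

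$$v_{2j}-v_{2j+1}=a_j(X_j+a_j),\qquad v_{2j+1}-v_{2j+2}=2\alpha_{2j+1}.$$

Thus $0<v_{2j+1}<v_{2j}\le Ca_j$, uniformly for small $a$.

We have $g_{2j+2}^Ty_{2j+1}=a_{j+1}^4-a_ja_{j+1}<0$, so $d_{2j}=-g_{2j}$ for all $j$. Next, $g_{2j+1}^Td_{2j}=0$, which gives $\theta_{2j+1}=0$, $\beta_{2j+1}=a_j^{-2}$ and

$$d_{2j+1}=\big(\varsigma_j(a_j^{-1}-a_j),\ -2\big).$$

Relation (1.2) now follows by substitution. Finally,

$$0<g_{2j+2}^Td_{2j+1}=a_{j+1}(a_j^{-1}-a_j-2a_{j+1})\le a\le\sigma\|g_{2j+1}\|^2.$$

Hence the data form a trajectory. Define

$$f(x)=\chi(2\|x\|)\Big(v+\frac{u^2}2\Big)+\sum_{j\ge0}\chi\big(2^{j+3}\|x-x_{2j}\|\big)\big(v_{2j}+g_{2j}^T(x-x_{2j})\big)+\Big(1-\chi\Big(\frac{\|x\|}8\Big)\Big)\|x\|^2.$$

For small $a$, all the terms have disjoint supports and $\|x_{2j+1}\|<1/4$. The derivatives of order $m$ of the $j$th summand are $O(2^{mj}a_j)$, which is summable in $j$ for each $m$. Thus $f$ is $C^\infty$. It equals $\|x\|^2$ for $\|x\|\ge8$, so its level sets are bounded and its gradient is Lipschitz.

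By construction, $\nabla f(x_k)=g_k$, $f_{2j}=v_{2j}$ and $f_{2j+1}=v_{2j+1}+a_j^2/2$. Since $\delta<1$, for small $a$ we obtain

$$f_{2j}-f_{2j+1}=a_j\Big(X_j+\frac{a_j}2\Big)\ge\delta a_j(X_j+a_j)(1+a_j^2)=\delta\alpha_{2j}\|g_{2j}\|^2,$$

$$f_{2j+1}-f_{2j+2}\ge2\alpha_{2j+1}\ge\alpha_{2j+1}\|g_{2j+1}\|^2.$$

This is (4.1). The points $x_{2j+1}$ tend to the origin, where the gradient is $(0,1)$. The last assertion follows from $0<f_{2j+1}<f_{2j}\le Ca_j$. $\square$

## 5. Application of the analysis to Łojasiewicz functions

The first inequality in (3.10) is an averaged form of the sufficient decrease property of the gradient method. We now combine it with the following condition.

**Assumption 5.1.** The run is infinite, and there are $\mu>0$ and $q\in[1/2,1]$ such that

$$\|g_k\|\ge\mu E_k^{\,q}\quad\text{for all }k,\qquad\text{where }E_k=f_k-\lim_{j\to\infty}f_j>0. \tag{5.1}$$

For an infinite run, this holds with $q=1/2$ under the Polyak–Łojasiewicz inequality, and with $q=1$ if $f$ is convex and $\Gamma$ is bounded. It holds with some $q<1$ if $f$ is real analytic and the run is bounded. To see this, cover the compact set of cluster points by finitely many neighborhoods on which Łojasiewicz's gradient inequality [12] is valid, and reduce $\mu$ to accommodate the finitely many remaining iterates.

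**Theorem 5.2.** *Suppose that Assumption 3.1 holds with $\nu=1$, and that a run of Algorithm 1 satisfies Assumption 5.1.*

(i) *If $q=1/2$, then $E_N\le E_0\exp(-\mu^2N/\Lambda)$. If $q>1/2$, then $E_N\le\big((2q-1)\mu^2N/\Lambda\big)^{-1/(2q-1)}$ for $N\ge1$.*

(ii) *If $q<1$ and $\{x_k\}$ is bounded, then $\|g_k\|\to0$.*

(iii) *If $q<1$ and $t=0$, then $\{x_k\}$ converges to a stationary point.*

(iv) *If $q=1/2$ and the steps satisfy (2.8), then for every $t\ge0$ the sequence $\{x_k\}$ converges R-linearly to a stationary point.*

*Proof.* (i) Since $E_k$ decreases, (5.1) gives $\gamma_k\ge\mu E_k^q$. By (3.10),

$$\frac{\mu^2N}\Lambda\le\sum_{k<N}\frac{E_k-E_{k+1}}{E_k^{2q}}\le\int_{E_N}^{E_0}E^{-2q}\,dE.$$

Both estimates follow.

(ii) The steps and gradients are bounded, so (3.4) and (3.5) give

$$\|d_k\|\le C\big(1+\|g_{k-1}\|^{-1}\big). \tag{5.2}$$

From (3.1) and the Lipschitz condition we get Zoutendijk's estimate [22], namely $\Delta_k\ge\delta(1-\sigma)\|g_k\|^4/(L\|d_k\|^2)$. Hence $\|g_k\|^2/\|d_k\|\to0$.

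Suppose that $\|g_k\|\ge\epsilon>0$ for all $k$ in an infinite set $J$. By (5.2), $\|d_{k+1}\|$ is bounded for $k\in J$, so $g_{k+1}\to0$ along $J$. Thus $\|s_k\|\ge\|y_k\|/L\ge\epsilon/(2L)$ for large $k\in J$. On the other hand, (3.1), (5.1) and (5.2) give, along $J$,

$$\|s_k\|\le\frac{E_k\|d_k\|}{\delta\epsilon^2}\le\frac{C}{\delta\epsilon^2}\left(E_k+\frac{E_k^{1-q}}\mu\right)\to0.$$

This is a contradiction.

(iii) We use the finite-length argument of Łojasiewicz, as in [1]. By (3.1), (3.4) and (3.5), for every $t\ge0$ and $k\ge1$,

$$\|s_k\|\le\frac A{\delta\mu}\,\frac{\Delta_k}{E_k^q}+\frac t\kappa\alpha_kw_k. \tag{5.3}$$

Also, $\sum_k\Delta_k/E_k^q\le\int_0^{E_0}E^{-q}\,dE<\infty$. For $t=0$, the iterates therefore converge. Their limit is stationary by Theorem 3.4(i).

(iv) Put $\lambda=\exp(-\mu^2/(2\Lambda))$. By part (i), $\sqrt{E_k}\le\sqrt{E_0}\,\lambda^k$. By (3.1) and (5.1), $\alpha_k\le1/(\delta\mu^2)$. In view of (5.3), it is enough to show that $W_k=w_k/\lambda^k$ is bounded.

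Let $M=\max\{4/(\delta\mu),\,w_1/\sqrt{E_0}\}$. By (3.5) and (5.3), there is a constant $C\ge M\sqrt{E_0}/\lambda$ such that

$$W_{l+1}\le C+C\alpha_lW_l,\qquad l\ge1. \tag{5.4}$$

Fix $k\ge1$, and let $j$ be the largest index in $\{1,\dots,k\}$ with $w_j\le M\sqrt{E_{j-1}}$. Such an index exists by the choice of $M$, and $W_j\le C$. For $j\le l<k$, we have $w_{l+1}>M\sqrt{E_l}$, while (2.8) and (3.1) give

$$w_{l+1}\|y_l\|=|g_{l+1}^Ts_l|\le\Delta_l/\delta.$$

Therefore

$$\sum_{l=j}^{k-1}\|y_l\|\le\frac1{\delta M}\sum_{l=j}^{k-1}\frac{\Delta_l}{\sqrt{E_l}}\le\frac{2\sqrt{E_j}}{\delta M}\le\frac\mu2\sqrt{E_j}.$$

Since $\|g_j\|\ge\mu\sqrt{E_j}$, it follows that $\|g_l\|\ge\mu\sqrt{E_j}/2$ for $j\le l\le k$. Now (3.1) yields $\sum_{l=j}^{k-1}\alpha_l\le4/(\delta\mu^2)$. Induction in (5.4) gives

$$W_k\le C\prod_{l=j}^{k-1}(1+C\alpha_l)\le C\exp\left(\frac{4C}{\delta\mu^2}\right).$$

Thus $\|s_k\|=O(\lambda^k)$, and the iterates converge R-linearly. Their limit is stationary by Theorem 3.4(i). $\square$

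Theorem 4.3 shows that parts (ii) and (iii) fail for $q=1$. The last result shows that, when $t>0$, the exponent $1/2$ in part (iv) is needed even for convergence.

**Theorem 5.3.** *Let $t>0$, $q\in(1/2,1)$, $0<\delta<\sigma<1$ and $\varphi\in(0,1)$. There are a nonnegative function $f\in C^2(\mathbb R^2)$ with bounded level sets and a constant $\mu>0$ such that*

$$\|\nabla f(x)\|\ge\mu f(x)^q\qquad\text{for all }x\in\mathbb R^2,$$

*and such that some strong Wolfe run of Algorithm 1 on $f$ has $\|s_k\|=1$ for infinitely many $k$.*

*Proof.* Put $p=1/(1-q)>2$, and choose an integer $M$ with $M(p-2)>1$. The function

$$F(u,v)=|v|^p+\max\{|u|-M-2,\,0\}^p$$

is $C^2$, has bounded level sets and satisfies $\|\nabla F\|\ge p(F/2)^q$. With $V_0\in(0,1]$ small, define

$$\omega=\frac{\sigma^3}4,\qquad V_j=\omega^jV_0,\qquad G_j=\frac{\sigma p}2V_{j+1}^{p-1},\qquad \bar\alpha_j=\frac{V_j}{4(M+1)G_j}.$$

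The number $\bar\alpha_j$ is a fixed multiple of $V_j^{2-p}$. Since $M(p-2)>1$, we can choose $V_0$ so that, for all $j$,

$$\bar\alpha_j\ge\frac{2R}{\sigma t},\qquad \sigma\bar\alpha_jG_j\left(\frac{\sigma t\bar\alpha_j}2\right)^M\ge1. \tag{5.5}$$

I. *One stage.* The trajectory consists of stages $j=0,1,\dots$. Stage $j$ begins with a steepest descent direction at a point with $|u|\le M+1$ and $v=V_j$. Stage $0$ begins at $(0,V_0)$. We number the iterates within each stage from zero.

Apply Theorem 4.1 with $\|g_0\|=G_j$ and constant step size $\bar\alpha_j$. Let $m$ be the first index with $\bar\alpha_j\|d_m\|\ge1$. Since $\bar\alpha_jG_j<1$, (4.2) and (5.5) give $1\le m\le M$. Keep $g_0,\dots,g_m$ and replace $\alpha_m$ by $1/\|d_m\|\le\bar\alpha_j$. Then

$$\|s_m\|=1,\qquad \frac{\sigma V_j}{4(M+1)}\le\|s_k\|\le1\quad\text{for }k\le m. \tag{5.6}$$

Formulas (2.2)–(2.4) commute with orthogonal maps. Apply to the gradients and steps of the stage an orthogonal map that sends $n_m$ to $(0,-1)$ and sends $in_m$ to the horizontal unit vector pointing from the initial point towards the axis $u=0$. Either sign may be used if the initial point is on that axis.

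By (4.3) and (5.6), the coordinate $u$ is monotone during the stage and stays in $[-M-1,M+1]$. Step $k$ lowers $v$ by an amount between $\sigma\alpha_k\|g_k\|/2$ and $2\alpha_k\|g_k\|$. The total drop is at most $2(M+1)\bar\alpha_jG_j=V_j/2$. Hence $x_0,\dots,x_{m+1}$ have heights in $[V_j/2,V_j]$.

Set $g_{m+1}=\sigma g_m$. Then (2.8) holds at step $m$, and $g_{m+1}^Ty_m<0$. Thus $d_{m+1}=-g_{m+1}$ points vertically downwards, and $\|g_{m+1}\|\ge\sigma^2G_j$. Follow this direction to the height $V_{j+1}$, where stage $j+1$ begins.

II. *Joining the stages.* Let $g'$ be the first gradient of stage $j+1$. Its norm is $G_{j+1}\le\sigma^3G_j/4$, and its second component is at least $\sigma G_{j+1}/2$ by (4.3). Hence

$$|g'^Td_{m+1}|\le\sigma\|g_{m+1}\|^2,\qquad g'^Tg_{m+1}\ge\tfrac12\sigma^3G_jG_{j+1}\ge\|g'\|^2.$$

The first inequality is (2.8), and the second shows that (2.2) selects $-g'$. The stages therefore form a single trajectory, with infinitely many steps of length one.

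All steps of stage $j$, including the vertical one, lie in the region $|u|\le M+1$, $v\ge V_{j+1}$. There $F=v^p$ and $\partial F/\partial v\ge2G_j/\sigma$. Each step lowers $v$ by at least $\sigma\alpha_k\|g_k\|/2$, so

$$F(x_k)-F(x_{k+1})\ge\alpha_kG_j\|g_k\|\ge\alpha_k\|g_k\|^2. \tag{5.7}$$

III. *The function.* We adjust the gradients of $F$ by a change of variables. Around each of the points $x_0,\dots,x_{m+1}$ of stage $j$, place a disc of radius $c_1V_j$. By (4.3), (5.6) and the bounds on the heights, a small constant $c_1\le1/16$ makes all these discs, over all stages, pairwise disjoint.

For a center $x_k$, define $\zeta_k\in\mathbb C$ by $\overline{\zeta_k}\,\nabla F(x_k)=g_k$. Since $\sigma^2G_j\le\|g_k\|\le G_j$, we have $\sigma^3\omega^{p-1}/2\le|\zeta_k|\le1$. On the corresponding disc, put

$$\Phi(x)=x_k+(x-x_k)\exp\left(\chi\!\left(\frac{\|x-x_k\|}{c_1V_j}\right)\log\zeta_k\right),$$

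with $|\arg\zeta_k|\le\pi$. Put $\Phi(x)=x$ outside the discs.

In polar coordinates about $x_k$, the map $\Phi$ rotates each circle and changes its radius $\varrho$ to $\varrho|\zeta_k|^{\chi(\varrho/(c_1V_j))}$. This radial function has derivative at least $|\zeta_k|$, because $\chi$ is nonincreasing and $|\zeta_k|\le1$. Thus $\Phi$ maps the disc onto itself, and $\det D\Phi\ge|\zeta_k|^2$. By scaling, $\|D\Phi\|\le C$ and $\|D^2\Phi\|\le C/V_j$, uniformly over all discs. The determinant bound then shows that $\|(D\Phi)^{-1}\|$ is uniformly bounded as well.

Let $f=F\circ\Phi$. The discs are locally finite away from the axis $v=0$, and $v$ is comparable to $V_j$ on each disc of stage $j$. Hence $f-F$ is $C^2$ away from that axis, and its derivatives of order $l=0,1,2$ are bounded by $C|v|^{p-l}$. As $p>2$, the function $f-F$ is $C^2$ on $\mathbb R^2$, and so is $f$. Its level sets are bounded because $f=F$ outside a bounded set.

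Outside the discs, $f=F$ and $\nabla f=\nabla F$. On the discs,

$$\|\nabla f(x)\|\ge C^{-1}\|\nabla F(\Phi(x))\|\ge C^{-1}p\,(f(x)/2)^q.$$

This proves the gradient inequality. Finally, $f(x_k)=F(x_k)$ and $\nabla f(x_k)=\overline{\zeta_k}\,\nabla F(x_k)=g_k$. Together with (5.7), this gives (4.1). $\square$

## 6. Conclusion

We have shown that the NTTRMIL method with standard Wolfe steps satisfies $\liminf\|g_k\|=0$ on every $C^1$ function that is bounded below. For Lipschitz gradients, $n\ge2$ and small $\epsilon$, its worst-case iteration count has exact order $(L+t)\Delta\epsilon^{-2}$. The method thus achieves the order $\epsilon^{-2}$ of the safeguarded CG methods although it obeys no angle condition.

The results also describe the effect of the Dai–Liao parameter when the gradient is Lipschitz. Any $t=O(L)$ leaves the order of the worst-case bound unchanged. For $t=0$, the iterates converge under every Łojasiewicz exponent below $1$. For any $t>0$ and strong Wolfe steps, this guarantee holds at the exponent $1/2$ and fails above it. Our counterexamples choose among the admissible strong Wolfe steps, and they do not show that a particular line search code would select those steps.

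## References

[1] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* **16** (2005) 531–547.

[2] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I. *Math. Program.* **184** (2020) 71–120.

[3] C. Cartis, N.I.M. Gould and Ph.L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* **20** (2010) 2833–2852.

[4] R. Chan-Renous-Legoubin and C.W. Royer, A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. *EURO J. Comput. Optim.* **10** (2022) 100044.

[5] Y.-H. Dai and L.-Z. Liao, New conjugacy conditions and related nonlinear conjugate gradient methods. *Appl. Math. Optim.* **43** (2001) 87–101.

[6] Z. Dai, Comments on a new class of nonlinear conjugate gradient coefficients with global convergence properties. *Appl. Math. Comput.* **276** (2016) 297–300.

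[7] X. Dong, H. Liu, Y. He, S. Babaie-Kafaki and R. Ghanbari, A new three-term conjugate gradient method with descent direction for unconstrained optimization. *Math. Model. Anal.* **21** (2016) 399–411.

[8] J.C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.* **2** (1992) 21–42.

[9] M. Kimiaei and S. Babaie-Kafaki, Safeguarded learning-assisted nonlinear conjugate gradient methods. Preprint arXiv:2611.25707 (2026).

[10] B. Li, T. Ni and Z. Zhang, A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient. Preprint arXiv:2204.07930 (2022).

[11] J. Liu, Y. Feng and L. Zou, Some three-term conjugate gradient methods with the inexact line search condition. *Calcolo* **55** (2018) 1–16.

[12] S. Łojasiewicz, Une propriété topologique des sous-ensembles analytiques réels, in Les Équations aux Dérivées Partielles. CNRS, Paris (1963) 87–89.

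[13] F. Mannel, A globalization of L-BFGS and the Barzilai–Borwein method for nonconvex unconstrained optimization. Preprint arXiv:2401.03805 (2024).

[14] H. Mohammad, M.S. Muhammad, K. Mohammed and H. Choi, A family of spectral restart conjugate gradient methods with iterative complexity, and their applications to image restoration. Preprint arXiv:2612.02940 (2026).

[15] A. Neumaier, M. Kimiaei and B. Azmi, Globally linearly convergent nonlinear conjugate gradients without Wolfe line search. *Numer. Algor.* **97** (2024) 1607–1633.

[16] M.J.D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in Numerical Analysis. Springer, Berlin (1984) 122–141.

[17] M. Rivaie, M. Mamat, L.W. June and I. Mohd, A new class of nonlinear conjugate gradient coefficients with global convergence properties. *Appl. Math. Comput.* **218** (2012) 11323–11332.

[18] N. Salihu, P. Kumam, S. Salihu and T. Seangwattana, Some three-term RMIL conjugate gradient methods with descent property for solving optimization problems with application. *RAIRO-Oper. Res.* **60** (2026) 1269–1286.

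[19] I.M. Sulaiman, M. Malik, A.M. Awwal, P. Kumam, M. Mamat and S. Al-Ahmad, On three-term conjugate gradient method for optimization problems with applications on COVID-19 model and robotic motion control. *Adv. Contin. Discret. Model.* **2022** (2022) 1–22.

[20] M. Yashtini, On the global convergence rate of the gradient descent method for functions with Hölder continuous gradients. *Optim. Lett.* **10** (2016) 1361–1370.

[21] L. Zhang, W. Zhou and D.-H. Li, A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence. *IMA J. Numer. Anal.* **26** (2006) 629–640.

[22] G. Zoutendijk, Nonlinear programming, computational methods, in Integer and Nonlinear Programming, edited by J. Abadie. North-Holland, Amsterdam (1970) 37–86.
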